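# A Semidefinite Test for LSTM Stability and Recovery Time, with a Constant-Factor Converse for Replicated Long-Memory Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshihara et al. (2025) proved incremental input-to-state stability (δISS) and bounded the recovery time of long short-term memory (LSTM) networks under a condition on weight norms. We obtain both guarantees, on the same invariant sets, under a strictly weaker condition $\Gamma<1$ that is checked by semidefinite programming. We also prove a converse for arbitrary recurrent matrices. Let a layer have $n$ units and forget gates at most $1-1/\tau$, where $\tau\ge2$. If $\tau\ge n$ and $\Gamma$ exceeds an absolute constant, then, after each unit is replicated three times, suitable input weights and biases make the recovery time unbounded near a periodic trajectory that obeys the forget-gate bound. Replication is unnecessary when there are no self-connections and the output gate has no recurrent weights. For $\tau<n$ the converse loses a further factor $O(n^{1/4})$.

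## 1 Introduction

### 1.1 Background

An LSTM keeps a trace of an anomalous input after the anomaly has ended. In a control loop, one needs to know how long this trace affects the output. Yoshihara et al. (2025) called this duration the *recovery time* and bounded it through a sufficient condition for δISS.

Their condition sees each recurrent matrix only through its spectral norm and the gate bounds. It becomes severe when the memory horizon $\tau$ is long: the recurrent matrix of the forget gate may be required to have norm of order $\tau^{-2}$. They suggest relaxing the condition as a way to handle long memory. This leaves open how far it can be relaxed.

### 1.2 Objective

We have three goals:

- To weaken the δISS condition while keeping it computable from the weights.
- To bound the recovery time under the weaker condition.
- To determine, for given recurrent matrices, how much conservatism remains in the worst case over input weights and biases.

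The key observation is that the forget gate behaves differently from the other gates. A cell needs about $\tau$ steps to accumulate a large perturbation through its input gate or candidate. Through its forget gate it can acquire one in a single step, and each unit can choose a different step. Our test therefore measures the first two channels by energy and the forget channel by its peaks.

### 1.3 Contribution

**Theoretical Contributions**

- An index $\Gamma$ such that $\Gamma<1$ in every layer implies δISS on the invariant set. The condition is strictly weaker than that of Yoshihara et al. (Section 4).
- A converse that is worst-case over input weights and biases and constrains only the forget gate. It applies to the threefold replication of a layer, or to the layer itself under the restrictions in the abstract. The gap is an absolute constant for $\tau\ge n$ and is $O(n^{1/4})$ in general (Section 4).
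- An upper bound on the recovery time when the test succeeds, and unbounded recovery time for the networks given by the converse (Section 5).

**Practical Contributions**

- A data-independent procedure for estimating the recovery time (Section 6).
- Explicit families of recurrent matrices on which the improvement is unbounded (Section 7).

## 2 Related Work

### 2.1 Control System and Stability Theory

Diagonal scaling gives exact robust stability tests for structured time-varying perturbations that may have memory (Megretski and Treil, 1993; Shamma, 1994). For peak gains, the corresponding quantity is the spectral radius of a nonnegative matrix (Khammash and Pearson, 1991). Such a spectral radius also governs asynchronous iterations (Chazan and Miranker, 1969). Our index combines these two classical ideas. Their necessity proofs do not apply here, because LSTM gates must obey the cell dynamics. In particular, a unit is sensitive to its forget gate when its cell is large, whereas its output is sensitive to the cell when the cell is small.

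### 2.2 Theoretical LSTM Stability Assurance

Norm conditions for incremental stability of LSTMs were given by Miller and Hardt (2019), Terzi et al. (2021), and Bonassi et al. (2023). The closest work is Yoshihara et al. (2025), which relaxes the last two by shrinking the invariant set. De Carli et al. (2025) treat non-incremental stability in the maximum norm, and De Carli et al. (2026) treat simpler gated architectures. Matrix inequalities are available for networks without gates (D'Amico et al., 2024; Gokhale et al., 2026). None of the cited LSTM conditions comes with a bound on its conservatism.

### 2.3 Tools for the Converse

We pass from vectors to signs with Grothendieck's inequality. This use of it is modeled on change-of-density theorems in Banach space theory (Johnson and Jones, 1978; Kalton et al., 2023). We also use the theorem of Berger and Wang (1992) and the standard decoupling identity for off-diagonal matrices. Replication of units is the widening operation of Chen et al. (2016).

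## 3 Preliminary

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean, $\ell^2$, and induced norms, and $\|\cdot\|_\infty$ for the maximum norm and its induced norm. The Frobenius norm is $\|\cdot\|_F$, the spectral radius is $\rho$, and $[n]=\{1,\dots,n\}$. Absolute values and vector inequalities are componentwise. The matrix $U^\circ$ is $U$ with its diagonal set to zero. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

If $Y$ is a matrix with $n$ rows, each in $\ell^2$, then $\langle Y\rangle\in\mathbb R^n$ is the vector of its row norms. Finally, $\sigma$ is the logistic function and $\phi=\tanh$.

### 3.2 Stability

The prefix $\Delta$ denotes the difference between two trajectories.

**Definition 3.1** (Angeli, 2002; Bayer et al., 2013). A system with state $s$ and input $x$ is *δISS* on an invariant set if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories in the set satisfy
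$$\|\Delta s(t)\|\le\beta(\|\Delta s(0)\|,t)+\gamma\Big(\max_{t'\le t}\|\Delta x(t')\|\Big).$$

### 3.3 LSTM Network

A layer of width $n$ has state $s=(c,h)$ and preactivations $z_*=W_*x+U_*h+b_*$ for $*\in\{f,i,c,o\}$. Its gates are $f=\sigma(z_f)$, $i=\sigma(z_i)$, $g=\phi(z_c)$, and $o=\sigma(z_o)$. It evolves by
$$c(t+1)=f(t)\odot c(t)+i(t)\odot g(t),\qquad h(t+1)=o(t)\odot\phi(c(t+1)).\tag{1}$$
The first layer has input in $[-x_{\max},x_{\max}]^{n_x}$. Layer $l\in\{2,\dots,L\}$ has input $h^{(l-1)}(t+1)$, and the output is $y=U_yh^{(L)}+b_y$. We omit the layer index when possible and write $\mathbf U=(U_f,U_i,U_c,U_o)$.

## 4 δISS of LSTM

In this section we define the index, show that it guarantees δISS, and bound its conservatism.

### 4.1 Invariant Set and Stability Index

Take $\bar\sigma_f\in[\frac12,1)$, $\bar\sigma_i,\bar\sigma_o\in(0,1]$, and $\bar\phi_c\in[0,1]$. Put
$$\tau=\frac1{1-\bar\sigma_f},\qquad \bar c=\tau\bar\sigma_i\bar\phi_c,\qquad \mathcal S=\{\|c\|_\infty\le\bar c,\ \|h\|_\infty\le\bar\sigma_o\phi(\bar c)\}.$$
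We call these numbers *gate bounds* if $f\le\bar\sigma_f$, $i\le\bar\sigma_i$, $o\le\bar\sigma_o$, and $|g|\le\bar\phi_c$ for all states in $\mathcal S$ and all admissible inputs. Then $\mathcal S$ is invariant, by (1).

Yoshihara et al. (2025, Section 4.1) construct a sequence of gate bounds from the weights, and any of its members may be used below. Their Theorems 4.2 and 5.3 assume $\rho(A)<1$ in every layer, where
$$A=\begin{bmatrix}\bar\sigma_f&\alpha_s\\ \bar\sigma_o\bar\sigma_f&\bar\sigma_o\alpha_s+\frac14\phi(\bar c)\|U_o\|\end{bmatrix},\qquad \alpha_s=\tfrac14\bar c\|U_f\|+\tfrac14\bar\phi_c\|U_i\|+\bar\sigma_i\|U_c\|.$$

Fix $\lambda\in(\bar\sigma_f,1]$ and let $\delta=\lambda-\bar\sigma_f$. For $\gamma>0$ and $\varepsilon\ge0$, consider the following inequalities in $a\in\mathbb R^n_{\ge0}$ and matrices $Y_r$ with $n$ rows, for all $r$ and all $j\in[n]$:
$$\langle Y_r\rangle_j\le a_j+\gamma^{-1}\kappa_o\langle U_oY_r\rangle_j+\varepsilon,\tag{2a}$$
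$$a_j\le\gamma^{-1}\big(\kappa_f\langle U_fY_{\pi(j)}\rangle_j+\kappa_i\langle U_iY_0\rangle_j+\kappa_c\langle U_cY_0\rangle_j\big)+\varepsilon.\tag{2b}$$
Here $\kappa_i=\bar\sigma_o\bar\phi_c/(4\delta)$ and $\kappa_c=\bar\sigma_o\bar\sigma_i/\delta$. We use two versions of (2):

| System | Matrices | $\pi(j)$ | $\kappa_f$ | $\kappa_o$ |
|---|---|---|---|---|
| Energy (E) | $Y_0$ | $0$ | $\bar\sigma_o\bar c/(2\delta\max\{2,\sqrt\tau\})$ | $\phi(\bar c)/(4\lambda)$ |
| Peak (P) | $Y_0,\dots,Y_n$ | $j$ | $5\bar\sigma_o\bar c/(\tau\delta)$ | $\phi(\bar c)/(2\lambda)$ |

**Definition 4.1** (Stability Index). A *witness at level $\gamma$* is a nonzero solution of (2) with $\varepsilon=0$. Let $\Gamma_E(\lambda)$ and $\Gamma_P(\lambda)$ be the suprema of the levels at which the two systems have witnesses, with $\sup\emptyset=0$. Set $\Gamma=\min\{\Gamma_E,\Gamma_P\}$.

System (2) involves only the numbers $a_j^2$ and the Gram matrices $Y_rY_r^\top\succeq0$. After squaring, each inequality reads $u_0\le(\sum_k\sqrt{u_k})^2$, where the $u_k$ are affine in these variables. The right side is a sum of affine terms and geometric means. Normalizing $\|a\|^2+\sum_r\|Y_r\|_F^2=1$ thus makes the existence of a witness a semidefinite feasibility problem of size polynomial in $n$.

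### 4.2 δISS of LSTM

Call $\lambda<1$ *admissible* if $\lambda>\bar\sigma_f^{(l)}$ and $\Gamma^{(l)}(\lambda)<1$ for every $l$.

**Theorem 4.2** (δISS of LSTM). *Suppose that every layer has gate bounds and $\Gamma^{(l)}(1)<1$. Then every $\lambda$ with*
$$\max_l\Big(1-\frac{1-\Gamma^{(l)}(1)}{\tau^{(l)}}\Big)<\lambda<1$$
*is admissible. For each admissible $\lambda$ there is $K$ such that any two trajectories in $\prod_l\mathcal S^{(l)}$ satisfy*
$$\|\Delta s(t)\|\le K\Big(\lambda^t\|\Delta s(0)\|+\max_{t'\le t}\|\Delta x(t')\|\Big).$$
*In particular, the LSTM is δISS on this set.*

*Proof sketch.* Two trajectories yield a solution of (2) with $\gamma=1$. The matrix $Y_0$ records $\Delta h$, and $Y_j$ records $\Delta h$ at and before the peaks of the forget signal of unit $j$. Without a witness, all such solutions have size $O(\varepsilon)$. The full proof is in Appendix A.1. ∎

**Proposition 4.3** (Comparison). *For every positive diagonal matrix $D$, we have $\Gamma_E(\lambda)\le\sum_*\kappa_*\|DU_*D^{-1}\|$, with the coefficients of system E. If $\rho(A)<\lambda\le1$, then $\Gamma(\lambda)<1$.*

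The proof is in Appendix A.2. Thus Theorem 4.2 covers every network covered by Yoshihara et al., and Section 7 shows that the inclusion is strict.

### 4.3 Converse

The *replication* of $\mathbf U$ consists of the matrices $J\otimes U_*$, where $J$ is the $3\times3$ matrix with all entries $1/3$. With equal input weights, biases, and initial states, its three copies reproduce the original layer. In the converse, the copies may have different input weights and biases.

**Definition 4.4.** A quadruple $\mathbf U$ is *$\tau$-fragile* if some layer with these recurrent matrices, and with suitable input dimension, input weights, and biases, has both of the following properties.

1. Under some periodic input, it has a Lyapunov unstable periodic trajectory along which $f<1-1/\tau$.
2. For all admissible inputs and all $\|h\|_\infty\le1$, it satisfies $f\le1-\exp(-2\|U_f\|_\infty)/\tau$.

**Theorem 4.5** (Converse). *There is an absolute constant $C$ with the following property. Let $\tau\ge2$, let $\mathbf U$ be any quadruple of $n\times n$ matrices, and consider the condition*
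$$\Gamma_E(1)>C\sqrt\tau\qquad\text{or}\qquad\Gamma_P(1)>C\sqrt{1+n/\tau}.\tag{3}$$

*(i) If $\mathbf U$ satisfies (3), then its replication is $\tau$-fragile.*

*(ii) If $(U_f^\circ,U_i^\circ,U_c^\circ,0)$ satisfies (3), then $\mathbf U$ itself is $\tau$-fragile.*

*Proof sketch.* One copy holds a cell perturbation and emits it in bursts. A second copy relays the bursts through $U_o$, and the third stores them. Grothendieck's inequality turns a witness into a linear combination of such transfers that has small coefficients but a large eigenvalue. Hence some periodic sequence of transfers expands. The full proof is in Appendix A.3. ∎

**Remark 4.6.**

(i) Condition (3) holds if $\tau\ge n$ and $\Gamma(1)>\sqrt2\,C$. For any $\tau$, it holds if $\Gamma(1)>\sqrt2\,Cn^{1/4}$, as one sees by separating $\tau\le\sqrt n$ from $\tau>\sqrt n$.

(ii) For fixed gate bounds, $\Gamma$ is homogeneous of degree one in $\mathbf U$. Consider any test that uses only $(\mathbf U,\tau)$, is unchanged by replication, and guarantees stability of all trajectories with $f<1-1/\tau$. If $\tau\ge n$ and that test accepts $\mathbf U$, then ours accepts $\mathbf U/(2C)$. Note that replication preserves both $\|U_*\|$ and $\|U_*\|_\infty$.

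## 5 Recovery Time

### 5.1 Definition

**Definition 5.1** (Yoshihara et al., 2025). Let two inputs $x,\hat x$ agree from time $t_0$ on, and apply them from the same state $s(0)$. The *recovery time* $T_R(x,\hat x,s(0);e)$ is the least integer $T\ge0$ such that $\|\Delta y(t)\|\le e$ for all $t\ge t_0+T$. It is $\infty$ if there is no such $T$.

### 5.2 Upper Bound of Recovery Time

Fix an admissible $\lambda$, and in each layer choose a system whose index is below one. Define
$$R=\sup\big\{(\|a\|^2+\|Y_0\|_F^2)^{1/2}:\ \text{(2) holds with }\gamma=\varepsilon=1\big\}.$$
The number $R^2$ is the value of a semidefinite program, and it is finite by Lemma A.1. Also put
$$\alpha_x=\tfrac14\bar c\|W_f\|+\tfrac14\bar\phi_c\|W_i\|+\bar\sigma_i\|W_c\|,\qquad \beta_s=\big(1-\bar\sigma_f^2/\lambda^2\big)^{-1/2},\qquad \beta_x=\frac{\alpha_x}\delta+\frac{\beta_s\phi(\bar c)\|W_o\|}{4\lambda}.$$

**Theorem 5.2** (Upper Bound of Recovery Time). *Under the assumptions of Theorem 4.2, let $\lambda$ be admissible. Set $H_0=0$ and*
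$$H_l=R^{(l)}\big(2\bar c^{(l)}\beta_s^{(l)}+\beta_x^{(l)}H_{l-1}\big).$$
*Then, for all $e>0$, all $s(0)\in\prod_l\mathcal S^{(l)}$, and all admissible inputs that agree from time $t_0$ on,*
$$T_R(x,\hat x,s(0);e)\le\left\lceil\frac{\log\max\{1,\|U_y\|H_L/e\}}{\log(1/\lambda)}\right\rceil.\tag{4}$$

*Proof sketch.* Apply the estimate behind Theorem 4.2 from time $t_0$, one layer at a time. See Appendix A.1. ∎

**Theorem 5.3** (Unbounded Recovery Time). *In both cases of Theorem 4.5, the layer can be chosen so that the following also holds with $U_y=I$. Let $x$ be its periodic input and $s(0)$ the initial state of its periodic trajectory. There is $e>0$ such that*
$$\sup_{\hat x}T_R(x,\hat x,s(0);e)=\infty,$$
*where $\hat x$ ranges over admissible inputs that differ from $x$ only at time $0$.*

The proof is in Appendix A.3.

**Remark 5.4.** By Proposition 4.3, every $\lambda\in(\max_l\rho(A^{(l)}),1)$ is admissible. The infimum of our decay rates is therefore at most the earlier rate $\max_l\rho(A^{(l)})$. We make no comparison of the prefactors, so when both bounds apply one should use their minimum.

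## 6 Proposal

**Aim.** Bound the recovery time of a trained LSTM without data.

**Method.** Compute gate bounds by the recursion of Yoshihara et al. Since $\Gamma(\lambda)$ is nonincreasing, admissible rates can be found by bisection. Compute $R$ for each layer, and minimize (4) over a grid of admissible rates.

**Use case.** The method can certify models with $\rho(A)\ge1$. If instead a layer satisfies (3), any certificate must use information beyond $(\mathbf U,\tau)$ or must be sensitive to replication.

## 7 Examples

### 7.1 Triangular Recurrence

Let all four recurrent matrices be strictly upper triangular. A diagonal scaling makes their norms arbitrarily small, so $\Gamma=0$ by Proposition 4.3. Every $\lambda\in(\bar\sigma_f,1)$ is then admissible. In contrast, $\rho(A)\ge\bar\sigma_o\bar\sigma_i\|U_c\|$ can be arbitrarily large.

### 7.2 Recurrence Through the Forget Gate

In this example and the next, take $\bar\sigma_i=\bar\sigma_o=\bar\phi_c=1$. Let $U_i=U_c=U_o=0$. The maximum of $\langle U_fY_j\rangle_j$ subject to $\langle Y_j\rangle\le a$ is $(|U_f|a)_j$. The Collatz–Wielandt formula therefore gives
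$$\Gamma_P(1)=5\tau\rho(|U_f|).$$
The earlier condition is $\tau^2\|U_f\|<4$. For a multiple of a permutation matrix, system P allows weights that are $\tau/20$ times larger.

Suppose that $U_f$ has zero diagonal and $\tau\ge n$. Theorems 4.2 and 4.5(ii) then locate the transition from δISS to fragility at $\tau\rho(|U_f|)\asymp1$. Let $n\ge2$ be a power of two, and compare $U_f=uV$ for two orthogonal matrices $V$:

- For the cyclic shift, the transition is at $u\asymp1/\tau$.
- For $V=\begin{bmatrix}0&H\\H^\top&0\end{bmatrix}$, with $H$ a normalized Hadamard matrix, it is at $u\asymp1/(\tau\sqrt n)$.

Both have $\inf_D\|DVD^{-1}\|=1$. Hence diagonally scaled spectral norms alone cannot give a constant-factor test.

### 7.3 Negative Self-Feedback

Let $n=1$ and $U_c=-1/2$, with the other recurrent weights zero. Then $\Gamma(1)=\tau/2$. After the first step, the linearization (9) below multiplies the cell perturbation by $f(t)-u(t)$ for some $u(t)\in[0,1/2]$. Every periodic trajectory is thus stable, whatever the input weights. Replication cannot be dropped from Theorem 4.5(i).

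## 8 Discussion

- The converse is a worst case over input weights and biases. It uses four inputs per unit and does not preserve the bounds on $i$, $g$, and $o$. A particular trained network may be stable although its index is large.
- The unstable trajectory obeys the stated forget-gate bound. Over all inputs and states, the horizon may be larger by the factor $\exp(2\|U_f\|_\infty)$.
- The constant $C$ given by the proof is large, and we have not optimized it. We also do not know whether an efficient constant-factor test exists for $1\ll\tau\ll n$.
- We have not evaluated the test on trained models.

# Appendix

## A Proofs

### A.1 Proof of Theorems 4.2 and 5.2

**Lemma A.1.** *If the index of a system is below one, then $R<\infty$. Every solution of that system with $\gamma=1$ satisfies $\|a\|^2+\|Y_0\|_F^2\le R^2\varepsilon^2$.*

*Proof.* Suppose that there are solutions with $\gamma=\varepsilon=1$ and $\|a\|^2+\sum_r\|Y_r\|_F^2\to\infty$. Rescale them so that this sum equals one; then $\varepsilon\to0$. Along a subsequence, $a$ and the Gram matrices converge. The limit is a witness at level one, a contradiction. The second claim follows by homogeneity. ∎

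**Lemma A.2** (One Layer). *Suppose that the chosen system has index below one at $\lambda$. For two trajectories in $\mathcal S$ and $T\ge0$, let $X^2=\sum_{t<T}\lambda^{-2t}\|\Delta x(t)\|^2$. Then*
$$\sum_{t=0}^T\lambda^{-2t}\big(\bar\sigma_o^2\|\Delta c(t)\|^2+\|\Delta h(t)\|^2\big)\le R^2\varepsilon^2,\qquad\varepsilon=\beta_s\|\Delta s(0)\|_\infty+\beta_xX.$$

*Proof.* **Step 1: pointwise inequalities.** Fix a unit $j$. Let $f(t)$ be the smaller of its two forget gates, and put $d(t)=\min\{\frac14,1-f(t)\}$. Since $\sigma'=\sigma(1-\sigma)$, the two gates differ by at most $d(t)|\Delta z_{f,j}(t)|$. Hence (1) gives
$$|\Delta c_j(t+1)|\le f(t)|\Delta c_j(t)|+\bar c\,d(t)|\Delta z_{f,j}(t)|+\tfrac14\bar\phi_c|\Delta z_{i,j}(t)|+\bar\sigma_i|\Delta z_{c,j}(t)|,$$
$$|\Delta h_j(t+1)|\le\bar\sigma_o|\Delta c_j(t+1)|+\tfrac14\phi(\bar c)|\Delta z_{o,j}(t)|.$$

Set $p_j(t)=\lambda^{-t}|\Delta c_j(t)|$ and $v(t)=\lambda^{-t}\Delta h(t)$ for $0\le t\le T$, and $\xi(t)=\lambda^{-t}\|\Delta x(t)\|$ for $0\le t<T$. Extend these sequences by zero, and let $\mu=\bar\sigma_f/\lambda$. For $t\ge0$ we obtain
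$$p_j(t)\le\mu^tp_j(0)+\sum_{0\le s<t}\frac{\mu^{t-1-s}}\lambda\Big(\alpha_x\xi+\tfrac14\bar\phi_c|(U_iv)_j|+\bar\sigma_i|(U_cv)_j|\Big)(s)+\bar c\sum_{0\le s<t}Q(t,s)|w(s)|,\tag{5}$$
$$|v_j(t)|\le\bar\sigma_op_j(t)+\frac{\phi(\bar c)}{4\lambda}|(U_ov)_j(t-1)|+\zeta_j(t),\tag{6}$$
where
$$w=(U_fv)_j,\qquad Q(t,s)=\frac{d(s)}\lambda\prod_{s<u<t}\frac{f(u)}\lambda,\qquad \zeta_j(t)=\mathbf 1_{t=0}|\Delta h_j(0)|+\frac{\phi(\bar c)\|W_o\|}{4\lambda}\xi(t-1).$$
The first term of (5) has $\ell^2$ norm $\beta_sp_j(0)$, and the convolution in (5) has norm at most $1/\delta$. Also $\beta_s\|\zeta_j\|\le\varepsilon$.

Let $\omega=1/(\tau\delta)$. The ratio $(1-f)/(\lambda-f)$ is nondecreasing in $f$, so $d(s)/\lambda\le\omega(1-f(s)/\lambda)$. Telescoping gives
$$\sum_{s\le u}Q(t,s)\le\omega\mu^{t-1-u}\qquad(u\le t-1).\tag{7}$$

**Step 2: system E.** Since $Q(t,s)\le\mu^{t-1-s}/(4\lambda)$, its row and column sums are at most $1/(4\delta)$. By (7), its row sums are also at most $\omega$. Schur's test bounds its operator norm by $1/(2\delta\max\{2,\sqrt\tau\})$.

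Let $Y_0$ have rows $v_j$, and set $a_j=\bar\sigma_o\|p_j\|$. Taking norms in (6) and (5) gives (2a) and (2b) with $\gamma=1$. Lemma A.1 finishes this case.

**Step 3: system P.** For a finitely supported sequence $b$, define
$$b^*(t)=\max_{s\le t}\mu^{t-s}|b(s)|.$$
Bounding the squared maximum by the sum of squares shows that $\|b\|\le\|b^*\|\le\beta_s\|b\|$. Call a nonnegative sequence $B$ *slow* if $B(t+1)\ge\mu B(t)$ for all $t$. If $|b|\le B$ and $B$ is slow, then $b^*\le B$.

The first two terms of (5) are slow. For the last term, the inequality $w^*(u)\ge\mu^{u-s}|w(s)|$ for $u\ge s$ gives
$$|w(s)|\le(1-\mu^2)\sum_{u\ge s}\mu^{u-s}w^*(u).$$
Substitute this and exchange the sums. For $u\le t-1$, use $\mu^{u-s}\le1$ and (7). For $u\ge t$, use $\mu^{u-s}\le\mu^{u-t+1}$ and the row-sum bound $\omega$. This yields
$$\sum_{s<t}Q(t,s)|w(s)|\le\omega(1-\mu^2)\sum_u\mu^{|t-1-u|}w^*(u).$$
The right side is slow, and its norm is at most $\omega(1+\mu)^2\|w^*\|\le4\omega\|w^*\|$. With $a_j=\bar\sigma_o\|p_j^*\|$ and $Y_0$ as before, we get
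$$a_j\le4\bar\sigma_o\bar c\,\omega\|w^*\|+\kappa_i\langle U_iY_0\rangle_j+\kappa_c\langle U_cY_0\rangle_j+\varepsilon.\tag{8}$$

For each $t\ge0$, choose $s_t\in\{0,\dots,t\}$ attaining the maximum in $w^*(t)$. Define the linear map
$$E_jb=\Big(\tfrac{\sqrt3}2\,2^{-m}\mu^{t-s_t}\,b(s_t-m)\Big)_{t,m\ge0}.$$
The norm $\|E_jb\|$ is monotone in $|b|$, and the map has three further properties:

- $\|E_jb\|\le\|b^*\|$, because $\mu^{t-s_t}|b(s_t-m)|\le b^*(t-m)$.
- $\|E_j[b(\cdot-1)]\|\le2\|E_jb\|$, by shifting $m$.
- $\|E_jw\|\ge\frac{\sqrt3}2\|w^*\|$, from the entries with $m=0$.

Let $Y_j$ have rows $E_jv_1,\dots,E_jv_n$. Apply $E_j$ to (6) for each unit. The first two properties give (2a) for $Y_j$, and Step 2 gives it for $Y_0$. By linearity, $\langle U_fY_j\rangle_j=\|E_jw\|$. The third property and (8) then give (2b), since $8/\sqrt3<5$. Finally $a_j\ge\bar\sigma_o\|p_j\|$, so Lemma A.1 proves the claim. ∎

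*Proof of Theorem 4.2.* Replacing $1$ by $\lambda$ multiplies each $\kappa_*$ by at most $1/(1-\tau(1-\lambda))$. Hence
$$\Gamma(\lambda)\le\frac{\Gamma(1)}{1-\tau(1-\lambda)},$$
which proves the claim on admissibility.

Let $V_l^2=\sum_{t\le T}\lambda^{-2t}\|\Delta h^{(l)}(t)\|^2$, and let $V_0$ be the quantity $X$ of the first layer. For layer $l\ge2$ we have $X\le\lambda V_{l-1}$. Lemma A.2 therefore gives
$$\max\big\{V_l,\ \bar\sigma_o^{(l)}\lambda^{-T}\|\Delta s^{(l)}(T)\|\big\}\le R^{(l)}\big(\beta_s^{(l)}\|\Delta s^{(l)}(0)\|_\infty+\beta_x^{(l)}V_{l-1}\big).$$
Induction on $l$ completes the proof, because $\lambda^TV_0\le(1-\lambda^2)^{-1/2}\max_{t\le T}\|\Delta x(t)\|$. ∎

*Proof of Theorem 5.2.* Move the time origin to $t_0$. Then $V_0=0$, and invariance gives $\|\Delta s^{(l)}(0)\|_\infty\le2\bar c^{(l)}$. The last display yields $V_l\le H_l$ for every $T$. Thus $\|\Delta y(T)\|\le\|U_y\|H_L\lambda^T$, which implies (4). ∎

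### A.2 Proof of Proposition 4.3

A witness for system E has $Y_0\ne0$ and satisfies $\gamma\langle Y_0\rangle\le\sum_*\kappa_*\langle U_*Y_0\rangle$. Multiplying by $D$ and taking norms gives
$$\gamma\|DY_0\|_F\le\sum_*\kappa_*\|DU_*D^{-1}\|\,\|DY_0\|_F.$$
This proves the first claim.

If $\lambda>\rho(A)$, then $\lambda>\bar\sigma_f$, because $A$ is nonnegative. Moreover,
$$0<\frac{\det(\lambda I-A)}{\lambda\delta}=1-\frac{\bar\sigma_o\alpha_s}\delta-\frac{\phi(\bar c)\|U_o\|}{4\lambda}\le1-\sum_*\kappa_*\|U_*\|.$$
The second claim now follows from the first with $D=I$. ∎

### A.3 Proof of Theorems 4.5 and 5.3

Write $\bar f=1-1/\tau$. We use two published results.

**Grothendieck's inequality**, with constant below $2$ (Krivine, 1979). If $e_j,e_k'$ lie in the unit ball of a real Hilbert space, then the matrix $(\frac12e_j\cdot e'_k)$ is a convex combination of matrices $(s_js'_k)$ with $s_j,s'_k\in\{\pm1\}$.

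Apply this to the normalized rows of $UY$ and $Y$, leaving zero rows equal to zero. We obtain:

**(G)** For all $U$ and $Y$, some convex combination $\hat U$ of matrices $SUS'$, with $S,S'$ sign matrices, satisfies $\hat U\langle Y\rangle=\frac12\langle UY\rangle$.

**The Berger–Wang theorem** (1992). For a finite set of square matrices,
$$\lim_{t\to\infty}\max\|P\|^{1/t}=\limsup_{t\to\infty}\max\rho(P)^{1/t},$$
where the maxima are over products $P$ of $t$ members of the set.

If $M=\sum_k\theta_kA_k$ is a finite sum, then $\|M^t\|\le(\sum_k|\theta_k|)^t\max\|P\|$. Hence:

**(B)** If $\rho(\sum_k\theta_kA_k)>\sum_k|\theta_k|$, then some product of the $A_k$ has spectral radius above one.

#### Gate words

A *word* is a finite sequence of gate vectors with entries $f\in[0,\bar f]$, $i,o\in[0,1]$, and $g\in[-1,1]$. When repeated periodically, it determines a unique periodic solution of (1). Along that solution, consider the linearized equations for perturbations $(p,v)$ of $(c,h)$:
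$$\begin{aligned}p^+&=fp+f(1-f)c\,(U_fv)+i(1-i)g\,(U_iv)+i(1-g^2)(U_cv),\\ v^+&=o\,\phi'(c^+)\,p^++o(1-o)\phi(c^+)(U_ov).\end{aligned}\tag{9}$$
Products of vectors are componentwise, and $+$ denotes the next time. Call the word *expanding* if the transition matrix of (9) over one period has spectral radius above one.

**Lemma A.3** (Realization). *If a quadruple has an expanding word, then it is $\tau$-fragile and the conclusion of Theorem 5.3 holds.*

*Proof.* The periodic solution and the transition matrix depend continuously on the word. We may therefore assume that all gates lie in the interiors of their ranges. By perturbing $g(0)$, we may also assume that no component of $c(1)$ vanishes.

Give each preactivation its own input coordinate. Choose its weight and bias so that the required values of $z_*(t)-U_*h(t)$ are attained by inputs in the interior of the input box. For the forget gates, the upper end of the range of $W_fx+b_f$ can be taken to be $\sigma^{-1}(\bar f)+\|U_f\|_\infty$. Then $z_f\le\sigma^{-1}(\bar f)+2\|U_f\|_\infty$ whenever $\|h\|_\infty\le1$, which gives property 2 of Definition 4.4. The periodic solution is now a trajectory with linearization (9). It is unstable by the principle of linearized instability, which gives property 1.

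Thus there are $\eta>0$ and states arbitrarily close to $s(1)$ whose trajectories later deviate from the periodic one by at least $\eta$. The derivative of $(c(1),h(1))$ with respect to $(z_c(0),z_o(0))$ is triangular. Its diagonal entries $i(1-g^2)$ and $o(1-o)\phi(c(1))$ are nonzero. Hence all states near $s(1)$ are reached from $s(0)$ by changing only $x(0)$.

For $t\ge1$ the inputs agree, so
$$\|\Delta c(t+1)\|\le\hat f\|\Delta c(t)\|+K'\|\Delta h(t)\|$$
for constants $\hat f<1$ and $K'$. Choose $e>0$ with $e+K'e/(1-\hat f)<\eta/2$. Suppose that the recovery times at tolerance $e$ were bounded. By continuity over a bounded time interval, every sufficiently small $\Delta s(1)$ would give $\|\Delta h(t)\|\le e$ for all $t\ge1$. Then $\|\Delta s(t)\|\le\|\Delta c(1)\|+\eta/2<\eta$ for all $t\ge1$, a contradiction. ∎

#### Transfer cycles

We now work in the replication. There each copy receives $U_*\bar v$ in (9), where $\bar v$ is the mean of the three copies of $v$. Step $t$ means the transition from time $t$ to time $t+1$.

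Let $N=\lceil\tau/4\rceil$ and $\nu=\phi(1)/12$. For $m\ge0$, put
$$q=\Big\lceil\frac N{m+1}\Big\rceil,\qquad t_r=N+(r-1)(m+1)\quad(r\in[q]),\qquad T_1=N+q(m+1).$$
Then $t_r\le2N-1$ and $T_1\le2N+m$. An *$m$-cycle* consists of steps $0,\dots,T_1+N$. It starts with $c=0$ and $v=0$, and assigns one role to each copy.

- **Reader.** It has $i=0$ and $f=\bar f$, except that $f=0$ at the last step. Its output gates are zero, except at step $t_r-1$, where they form a $0/1$ diagonal matrix $\Pi_r$.
- **Relay.** At step $t_r+k-1$, for $k\in[m]$, it has $f=0$, $i=1$, and $o=\frac12$, and $g$ is the diagonal of a sign matrix $S_{r,k}$. At all other steps, $f=i=o=0$.
- **Writer.** It has $o=0$ throughout and $f=0$ at step $0$. Otherwise $f=\bar f$, unless stated below. Steps $0,\dots,N-1$ set $c(N)$, and the last $N$ steps return $c$ to zero. The steps in between are chosen in the proof of Lemma A.4.

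With $i=1$ and constant $g$, a writer unit can reach any $c_j(N)\in[-\tau/5,\tau/5]$, because $\tau(1-\bar f^N)\ge\tau(1-\exp(-1/4))>\tau/5$. With $i=1$ and suitable $g$, it can return to zero in $N$ steps from any $|c_j|\le N$.

Let $p_0$ be the reader's initial perturbation. The reader's cell stays zero, and its perturbation is $\bar f^tp_0$ until the last step erases it. The relay has $p=0$ after the first step. Equation (9) therefore gives
$$\bar v(t_r+k)=\tfrac13\bar f^{\,t_r}\nu^k\,S_{r,k}U_o\cdots S_{r,1}U_o\,\Pi_rp_0\qquad(0\le k\le m),\tag{10}$$
and $\bar v=0$ at all other times. At the end of the cycle $c=0$ and $v=0$, and only the writer has a perturbation. It equals $Mp_0$ for some $n\times n$ matrix $M$, which we call the *cycle matrix*.

Cycles can be concatenated by exchanging reader and writer. After an even number of cycles, the product of the cycle matrices is the restriction of the transition matrix to an invariant subspace.

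Let $\operatorname{cost}(M)$ be the infimum of $\sum_k|\theta_k|$ over finite representations $M=\sum_k\theta_kM_k$ by cycle matrices. This function is subadditive and absolutely homogeneous. By (B), repeating the resulting product twice if its length is odd,
$$\rho(M)>\operatorname{cost}(M)\quad\Longrightarrow\quad\text{the replication has an expanding word.}\tag{11}$$

An *$m$-chain* is a product $Z=S_mU_o\cdots S_1U_oS_0$ with sign matrices $S_k$.

**Lemma A.4** (Cost of Transfers). *There are absolute constants $C_0,C_1$ with the following property. Let $m\ge0$, let $S$ be a sign matrix, and let $Z,Z_1,\dots,Z_N$ be $m$-chains. Let $D_1,\dots,D_N$ be diagonal matrices with entries in $[-1,1]$ and disjoint supports. Then each of*
$$\tau SU_cZ,\qquad\tau SU_iZ,\qquad\tau\sum_{r=1}^ND_rU_fZ_r$$
*has cost at most $C_0C_1^m$, using only $m$-cycles.*

*Proof.* For fixed relay and writer gates, the cycle matrix is linear in $(\Pi_1,\dots,\Pi_q)$. A difference of two cycles therefore allows sign matrices in place of all the $\Pi_r$. At the price of a factor $2$ in cost, (10) thus becomes
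$$\bar v(t_r+m)=\tfrac13\bar f^{\,t_r}\nu^mZ_rp_0$$
for arbitrary $m$-chains $Z_1,\dots,Z_q$. Since $\tau\ge2$, we have
$$\bar f\ge\tfrac12,\qquad\bar f^{\,4N+1}\ge\bar f^{\,\tau+5}\ge2^{-7},\qquad q\ge2^{-m}\tau/4.\tag{12}$$

*Candidate.* Take all $Z_r=Z$. Give the writer $c(N)=0$ and $g=0$. Let its input gates form a $0/1$ diagonal matrix $\Pi$ at the steps $t_r+m$, and vanish at the other steps from $N$ to $T_1$. Its cell stays zero, so the cycle matrix is $\vartheta\,\Pi U_cZ$ with
$$\vartheta=\tfrac13q\nu^m\bar f^{\,T_1+N-m}\ge\tfrac13q\nu^m\bar f^{\,3N}.$$
Write $S$ as a difference of two matrices $\Pi$. The first bound follows from (12).

*Input gate.* Keep this schedule, but use one of two settings at the steps $t_r+m$: either $(i_j,g_j)=(\frac12,S_{jj})$ or $(i_j,g_j)=(1,\frac12S_{jj})$. Both produce the same cell trajectory, with $|c_j|\le q/2\le N$. The terms of (9) containing $U_f$ are therefore identical. The difference of the two cycle matrices is
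$$\vartheta\big(\tfrac14SU_i-\tfrac34U_c\big)Z.$$
Together with the first bound, this gives the second.

*Forget gate.* Give the writer $i=0$ at steps $N,\dots,T_1$. Let unit $j$ use $f_j=\bar f/2$ at exactly one of these steps, say $s_j$. Since $p_j(N)=0$, induction in (9) gives
$$p_j(T_1+1)=c_j(T_1+1)\sum_{s=N}^{T_1}(1-f_j(s))\,(U_f\bar v(s))_j,\qquad c_j(T_1+1)=\tfrac12\bar f^{\,T_1+1-N}c_j(N).$$
For $j$ in the support of $D_r$ with $r\le q$, compare the choices $s_j=t_r+m$ and $s_j=T_1$. Because $\bar v(T_1)=0$, the two sums differ by $\frac12\bar f\,(U_f\bar v(t_r+m))_j$. The last $N$ steps multiply $p_j$ by $\bar f^N$. The final perturbations therefore differ by
$$\tfrac1{12}\,c_j(N)\,\bar f^{\,T_1+2+t_r}\nu^m(U_fZ_rp_0)_j.$$
The exponent is at most $4N+m+1$, and $c_j(N)$ can be chosen freely in $[-\tau/5,\tau/5]$. Set $c_j(N)=0$ for all other units. By (12), the matrix $\tau\sum_{r\le q}D_rU_fZ_r$ has cost at most an absolute constant times $(2/\nu)^m$. The sum over $r\le N$ splits into at most $m+1\le2^m$ sums of this kind, which proves the third bound. ∎

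#### From a witness to an expanding word

**Step 1: grouping the units.** We first show that (3) gives a nonzero solution $(a,Y_0,\dots,Y_N)$ of
$$\langle Y_r\rangle\le a+\gamma^{-1}\langle U_oY_r\rangle,\qquad a\le\frac\tau\gamma\Big(\sum_{r=1}^NP_r\langle U_fY_r\rangle+\langle U_iY_0\rangle+\langle U_cY_0\rangle\Big)\tag{13}$$
with $\gamma=C/10$. Here the $P_r$ are the coordinate projections of a partition of $[n]$, with empty parts allowed.

At $\lambda=1$, the coefficients $(\kappa_f,\kappa_i,\kappa_c,\kappa_o)$ of system E are at most $\sqrt\tau\,(\tau,\tau,\tau,1)$. In the first case of (3), take $Y_r=Y_0$ for all $r$.

The coefficients of system P are at most $5(\tau,\tau,\tau,1)$. In the second case, partition $[n]$ into $N$ groups of size at most $\lceil n/N\rceil\le4(1+n/\tau)$. For a nonempty group $I$, place the matrices $Y_j$, $j\in I$, side by side and divide by $\sqrt{|I|}$. For an empty group, use the zero matrix. Minkowski's inequality preserves (2a), and each forget term in (2b) decreases by a factor of at most $\sqrt{|I|}$. This gives (13).

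**Step 2: instability of the relay alone.** By (G) and (13), there are diagonal matrices $\Theta_r$ with entries in $[0,1]$ such that
$$\langle Y_r\rangle=\Theta_ra+K_r\langle Y_r\rangle,\qquad K_r=\frac2\gamma\Theta_r\hat U_{o,r}\qquad(0\le r\le N).$$
Every diagonal matrix with entries in $[-1,1]$ is a convex combination of sign matrices. Hence $\Theta_r\hat U_{o,r}$ is a convex combination of matrices $SU_oS'$.

Take $C$ large enough that $\nu\gamma/2>1$, and suppose that $\rho(K_r)\ge1$ for some $r$. By (B), some product of matrices $\nu SU_oS'$ has spectral radius above one. Merging adjacent sign matrices cyclically gives such a product of matrices $\nu SU_o$.

Run one copy with $f=0$, $i=1$, $o=\frac12$, and these signs as $g$. Give the other copies $f=i=o=0$. On the invariant subspace where $p=0$ and $v$ is supported on that copy, each step of (9) acts as $\nu SU_o$. This word is expanding.

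**Step 3: instability through the cells.** It remains to treat the case where $\rho(K_r)<1$ for all $r$. Then
$$\langle Y_r\rangle=\sum_{m\ge0}K_r^m\Theta_ra,$$
and in particular $a\ne0$. Apply (G) to the second inequality of (13). For some diagonal $\Theta$ with entries in $[0,1]$, we get
$$a=\sum_{m\ge0}M_ma,\qquad M_m=\frac{2\tau}\gamma\,\Theta\Big(\sum_{r=1}^NP_r\hat U_{f,r}K_r^m\Theta_r+(\hat U_i+\hat U_c)K_0^m\Theta_0\Big),$$
and the matrix series $\sum_mM_m$ converges. Expand all the convex combinations, independently for each $r$ and each factor. Lemma A.4 gives
$$\operatorname{cost}(M_m)\le3C_0C_1^m(2/\gamma)^{m+1}.$$
For a large enough absolute constant $C$, these bounds sum to less than $\frac12$. The matrix $\sum_mM_m$ has eigenvalue one. By continuity of the spectral radius, some finite partial sum has spectral radius above $\frac12$. By (11) there is an expanding word.

Lemma A.3 now proves Theorem 4.5(i) and the corresponding case of Theorem 5.3.

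**Step 4: no replication.** A $0$-cycle does not use the relay. The $(j,k)$ entry of its matrix $M$ depends on the gates only through writer $j$ and reader $k$.

Given $I\subseteq[n]$, run the writer gates on the units of $I$ in the *original* layer, and the reader gates on the other units. The matrix $U_o$ has no effect, since readers have $c=0$ and writers have $o=0$. The writers' perturbations are erased at the first step and the readers' at the last. This word starts and ends at $c=0$, preserves the subspace $v=0$, and acts on $p$ as $3P_IMP_{I^c}$. Such words can be concatenated freely.

For a uniformly random subset $I$,
$$M^\circ=\tfrac43\,\mathbb E\big[3P_IMP_{I^c}\big].$$
Define cost using these new words. Then (11) holds for the original layer. The case $m=0$ of Lemma A.4 holds for $U_f^\circ,U_i^\circ,U_c^\circ$ with $C_0$ replaced by $4C_0/3$, because removing the diagonal commutes with multiplication by diagonal matrices.

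Apply Steps 1 and 3 to $(U_f^\circ,U_i^\circ,U_c^\circ,0)$. Now $K_r=0$, so only $M_0$ occurs. It has eigenvalue one and cost less than $\frac43\cdot\frac12<1$. Hence the original layer has an expanding word. Lemma A.3 proves Theorem 4.5(ii) and the remaining case of Theorem 5.3. ∎
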